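\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\cl}{\operatorname{cl}}

\title{Undecidability in Optimal Learning with Discrete Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the long-run behavior of the knowledge gradient with discrete priors (KGDP) can be predicted from its belief model, when the noise is Gaussian and one of the candidates is the truth. We first give an example with four candidates in which the function-oriented policy KGDP-$f$ almost surely settles on the wrong alternative, contrary to a claim of He and Powell. We then show that no algorithm can tell such failures from successes. It is undecidable whether KGDP-$f$ finds the best alternative with probability at least $0.99$ or at most $0.01$, even with a uniform prior and fixed numbers of candidates and alternatives. The entropy-oriented policy KGDP-$H$ always finds the truth. However, we construct a single belief model in which its sampling frequencies and its exponential rate of learning can fail to converge, and in which that rate cannot be computed from the prior. The same holds for KGDP-$f$ and for maximum variance sampling. The proofs rest on a theorem that these policies can emulate any piecewise linear rule for allocating measurements, over an infinite horizon and in spite of the noise.
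\end{abstract}

\section{Introduction}

An experimenter wants to maximize a function over finitely many alternatives. She knows that the function is one of finitely many candidates, and she can evaluate it, with Gaussian noise, at one alternative at a time. She always runs the experiment with the largest one-step value of information. We ask whether one can tell, from the candidates and the prior, what she will eventually learn and how fast.

Myopic design goes back to Lindley \cite{Lindley} and Box and Hill \cite{BoxHill}, who value an experiment by the expected drop in entropy. The knowledge gradient values it by the expected improvement in the final decision \cite{FPD}. For regular belief models the long-run behavior is well understood. General consistency arguments are given in \cite{FP11,BBG}. With independent normal beliefs, the sampling ratios of the knowledge gradient converge to explicit limits \cite{Ryzhov}, and finite-time bounds are available \cite{LiGao}. For smooth parametric models, see \cite{Kujala}. For finitely many hypotheses, Chernoff \cite{Chernoff} found the best achievable rate, and greedy rules are compared with it in \cite{KNM}.

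Chen et al.\ \cite{Chen} introduced KGDP to handle nonlinear belief models through a finite set of candidates. He and Powell \cite{HP} studied the function-oriented score KGDP-$f$, added the entropy-oriented score KGDP-$H$, and compared both with maximum variance sampling (Max-Var). Their analysis turns on the set of alternatives that are measured infinitely often. They state that, when the truth is a candidate, both policies find the best alternative and the true parameter. They study the rate of convergence by simulation. All our references to \cite{HP} are to the arXiv version of November 2016.

Myopic policies are known to have weaknesses. One measurement can have little or no value even when many would be useful \cite{FP10}, and this can keep the knowledge gradient from exploring \cite{RVR}. Such examples leave open the possibility of a checkable condition that separates the good belief models from the bad ones.

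Undecidability is known for optimal planning under partial observation \cite{MHC}, for the stability of constrained random walks \cite{Gamarnik}, and for deterministic replicator dynamics in games \cite{AFP}. The last is the closest result we know for a fixed learning rule. In our problem, the policy and the Gaussian noise are both prescribed, and only the belief model can be chosen. Noise is a real obstacle, since it often reduces an analog computer to a finite automaton \cite{MO}.

In this paper we show that KGDP nevertheless performs universal computation. Once the posterior has concentrated, each policy keeps testing the truth against its most plausible rival. The log-odds of the rivals are linear in the measurement counts, up to noise of lower order, so the policy resembles fictitious play \cite{Brown}. We store the memory of a machine in ratios of counts, and let the counts grow geometrically so that the relative errors are summable. Several ingredients are borrowed. Cycles of growing length come from Shapley \cite{Shapley}. Simulating a machine by a piecewise linear map is standard \cite{KCG,SS}. That a rule of the form ``serve the smallest register'' can compute is the idea of the Waterfall Model \cite{Waterfall}. To our knowledge, neither undecidability nor nonconvergence of sampling frequencies has been shown before for these policies.

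Our contributions are as follows.
\begin{itemize}
\item We show by a small example that KGDP-$f$ need not find the best alternative, at any noise level (Proposition~\ref{prop:example}).
\item We prove that KGDP-$f$, KGDP-$H$ and Max-Var can emulate every piecewise linear index rule (Theorem~\ref{thm:emulate}).
\item We show that, for all three policies, the sampling frequencies and the rate of learning need not converge, and that the rate is not computable (Theorem~\ref{thm:rate}).
\item We show that it is undecidable whether KGDP-$f$ succeeds with probability near one or near zero. When it does succeed, the budget it needs has no computable bound (Theorem~\ref{thm:opt}).
\end{itemize}

Section~\ref{sec:kgdp} reviews KGDP and gives the example. Section~\ref{sec:emulate} proves the emulation theorem, and Section~\ref{sec:machine} builds an index rule that runs a counter machine. Section~\ref{sec:main} derives the undecidability results, and Section~\ref{sec:conclusion} concludes. Full proofs are in the Appendix.

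\section{Knowledge Gradient with Discrete Priors}\label{sec:kgdp}

In this section we recall the belief model and the three policies, and then show that KGDP-$f$ can fail.

\subsection{The Belief Model}

There is a set $\X$ of $M$ alternatives, and there are $L$ candidates $\theta_i$ with functions $f_i(x)=f(x;\theta_i)$ and positive prior probabilities $p_i^0$. One candidate is the truth $\theta^*$, which we mark by the subscript $*$. The candidates are not resampled. Measuring $x^n$ at time $n$ returns $f_*(x^n)+W^{n+1}$, where the $W^n$ are independent $\mathcal N(0,\sigma^2)$ variables. All probabilities refer to this truth. By rescaling $f$, we take $\sigma=1$ unless stated otherwise.

Let $d_i(x)=f_i(x)-f_*(x)$. Let $N^n(x)$ be the number of the first $n$ measurements that were taken at $x$, and let $Z^n(x)$ be the sum of their noises. The posterior $p^n$ is determined by the odds
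\[
r_i^n=\frac{p_i^n}{p_*^n}=r_i^0\exp\Big(\sum_x\big[d_i(x)Z^n(x)-\tfrac12d_i(x)^2N^n(x)\big]\Big).
\]
At time $n$ we recommend a maximizer of $\bar f^n=\sum_ip_i^nf_i$. The opportunity cost $OC(n)$ is $\max_xf_*(x)$ minus the true value of the recommendation. The rate of learning is
\[
\rho_n=-\frac1n\log(1-p_*^n).
\]

\subsection{Evaluation Metrics}

Let $\varphi$ be the noise density. The KGDP-$f$ score at the belief $p$ is
\[
\nu^f(x)=\int\max_{x'}\sum_ip_if_i(x')\varphi(y-f_i(x))\,dy-\max_{x'}\sum_ip_if_i(x').
\]
The KGDP-$H$ score $\nu^H(x)$ is the expected drop in the entropy of $p$, which is the mutual information between the candidate and a measurement at $x$. The Max-Var score $\nu^V(x)$ is the variance of $f_i(x)$ under $p$. Each policy measures an alternative with the largest score. Our results hold for every way of breaking ties.

Our models have two alternatives $x_A,x_B$ such that $f_i(x)\le f_i(x_A)$ for all $i$ and all $x\ne x_B$. With the \emph{stakes} $\Delta_i=f_i(x_B)-f_i(x_A)$, we then have
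\begin{equation}\label{eq:two}
\nu^f(x)=\int\Big(\sum_ip_i\Delta_i\varphi(y-f_i(x))\Big)^+dy-\Big(\sum_ip_i\Delta_i\Big)^+ .
\end{equation}
This is positive exactly when the sum under the integral takes both signs as $y$ varies.

We will use two standard facts (compare \cite{FP11,BBG}).

\begin{lemma}\label{lem:standard}
(a) Under any policy, $(r_i^n/r_i^0)^{1/2}\exp\big(\frac18\sum_xd_i(x)^2N^n(x)\big)$ is a martingale with mean one. In particular, $r_i^n\to0$ almost surely if $d_i(x)\neq0$ for all $x$.

(b) Under KGDP-$f$ or KGDP-$H$, almost surely $p^n$ converges to a belief $p^\infty$ with $p_*^\infty>0$, at which all scores of that policy vanish.
\end{lemma}

Mutual information vanishes at every alternative only if all candidates in the support are the same function. So KGDP-$H$ does identify the truth among distinct candidates, as stated in \cite{HP}.

\subsection{Failure of KGDP-$f$}

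The corresponding statement for KGDP-$f$ is false.

\begin{proposition}\label{prop:example}
Take any $\sigma>0$, the uniform prior, and the candidates
\[
\begin{array}{c|ccc}
 & x_A & x_B & x_C\\ \hline
\theta^* & 5&6&1\\
\theta' & 5&3&1\\
\theta'' & 8&6&1\\
\theta''' & 5&6&4
\end{array}
\]
Then KGDP-$f$ measures only $x_C$, and no ties occur. Almost surely, $p_*^n\to1/3$ and $OC(n)=1$ for all large $n$.
\end{proposition}

The truth prefers $x_B$, but it is \emph{masked}. At each of $x_A$ and $x_B$, another candidate has the same value and a larger stake in the opposite decision. At the belief $(\frac13,\frac13,\frac13,0)$ every score is therefore zero. This contradicts the condition for a zero score in Section~4 of \cite{HP}, and it is where the proof there breaks down.

\section{Emulation of Index Rules}\label{sec:emulate}

We now show that the policies can be programmed. We first describe the rules to be emulated and then construct the candidates. We then show that each policy tests a nearly leading rival, and that this amounts to following the rule.

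\subsection{Index Rules}

Call a function \emph{piecewise linear} if it can be built from rational linear forms by sums, rational multiples and maxima. Such functions are positively homogeneous, and the class is closed under minima.

\begin{definition}
An \emph{index rule} is a finite set $\G$ of \emph{groups}, with a piecewise linear index $I_g:\mathbb R^{\G}\to\mathbb R$ for each group. To \emph{play} $g$ is to add one to the coordinate $u_g$ of a state $u\in\mathbb R_+^{\G}$. Write $|u|=\sum_gu_g$. A \emph{run} from $u^0$ is a sequence of plays in which every group $g$ played at a state $u$ satisfies
\[
I_g(u)\le\min_{h\in\G}I_h(u)+|u|^{2/3}.
\]
\end{definition}

Every finite run extends to an infinite one. We assume that $\G$ has two distinguished groups, $0$ and $\dagger$.

Every piecewise linear function is a difference of two maxima of linear forms. This follows by induction from the identity $\max(P-Q,P'-Q')=\max(P+Q',P'+Q)-(Q+Q')$. Write $I_g=P_g-Q_g$ in this way and put $P=\sum_gP_g$. Then
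\[
P(u)-I_g(u)=\max_{k\in\K_g}\langle\tilde a_k,u\rangle,
\]
where the sets $\K_g$ are finite and disjoint, and the rational vectors $\tilde a_k$ are distinct within each $\K_g$. Let $\beta_0=3/4$ and $\beta_g=1/200$ for $g\neq0$. Choose a rational $\lambda>0$ with $\lambda|\tilde a_{kg}|\le1/400$ for all $k,g$, and put $a_k=\beta+\lambda\tilde a_k$. All entries of $a_k$ lie in $[1/400,1]$. For $u\ge0$,
\begin{align}
\max_{k\in\K_g}\langle a_k,u\rangle&=\langle\beta,u\rangle+\lambda P(u)-\lambda I_g(u),\label{eq:index}\\
\tfrac12u_0\le\langle a_k,u\rangle&\le u_0+\tfrac1{100}|u|\quad\text{for every }k.\label{eq:slow}
\end{align}

\subsection{The Candidates}

The alternatives are two \emph{group alternatives} $g^+,g^-$ for each group $g$, a \emph{neutral alternative} $x_\circ$, and $x_A,x_B$. The truth is zero except at $x_A$ and $x_B$. Let $\eta=1/(50|\G|)$ and $D=\sqrt{3/2}$. For every $g$, every $k\in\K_g$ and every sign $s$, there is a \emph{rival} $i=(k,s)$ with
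\begin{equation}\label{eq:rivals}
\begin{aligned}
f_i(g^s)&=D, &\qquad f_i(g^{-s})&=\sqrt{\tfrac12-2\eta a_{kg}},\\
f_i(h^\pm)&=\sqrt{1-\eta a_{kh}}\quad(h\ne g), & f_i(x_\circ)&=s\cdot1 .
\end{aligned}
\end{equation}
We call $g^s$ the rival's \emph{own} alternative. Let $J$ be the number of rivals.

A greedy policy tests a rival where it differs most from the truth. This seems to force each group to damage its own rivals the most, which would rule out most index rules. The two signs remove that restriction. The policy alternates between $g^+$ and $g^-$, and the average of $d_i^2$ over the pair is $1-\eta a_{kg}$, whether or not $k\in\K_g$. The neutral alternative serves KGDP-$H$ and Max-Var. They choose it when the two signs are about equally likely, and it breaks the balance without disturbing the counts.

Given a rational state $u^0$ with $S=|u^0|\ge10$, choose rational weights $\omega_i>0$ with
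\[
\big|\log\omega_i+\tfrac12\big(S-\eta\langle a_k,u^0\rangle\big)\big|\le1\qquad\text{for }i=(k,s).
\]
Then $\omega_i\le1/4$. We complete the model in one of two ways.
\begin{itemize}
\item In the \emph{plain model}, the values at $(x_A,x_B)$ are $(6,5.5)$ for the truth and $(5.5,6)$ for every rival. The prior odds are $r_i^0=\omega_i$.
\item In the \emph{masked model}, the prior is uniform. The values at $(x_A,x_B)$ are $(5,6)$ for the truth and $(5.5,\,5.5+\omega_i)$ for rival $i$. There are two more candidates, $\theta'$ and $\theta''$, with values $(5,3)$ and $(8,6)$. They are zero elsewhere, except that $\theta''$ equals $-\delta$ at $\dagger^+$ and $\dagger^-$, for some $\delta>0$.
\end{itemize}
In both models the candidates are distinct, and $1/4\le|d_i(x)|\le D$ for every rival and alternative. For rivals, define
\[
\ell_i^n=-\log\omega_i+\sum_x\big[\tfrac12d_i(x)^2N^n(x)-d_i(x)Z^n(x)\big].
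\]
Thus $e^{-\ell_i^n}$ equals $r_i^n$ in the plain model and $r_i^n\Delta_i$ in the masked model. Let $q$ be the probability vector on rivals proportional to $e^{-\ell_i^n}$, and let $q^\pm$ be the total mass of each sign.

\subsection{Behavior of the Policies}

We begin with a single decision.

\begin{lemma}\label{lem:choice}
There are constants $\ell_0$ and $C_0$, depending only on the index rule, with the following property. Consider any of the three policies in the plain model, or KGDP-$f$ in the masked model at a time when none of $x_A,x_B,\dagger^\pm$ has been measured. Suppose that $\ell=\min_i\ell_i^n\ge\ell_0$. Then the policy measures either $x_\circ$ or the own alternative of a rival with $\ell_i^n\le\ell+C_0$. It measures $x_\circ$ only if it is KGDP-$H$ or Max-Var and $|q^+-q^-|\le1/10$.
\end{lemma}

Let $u_g^n=u_g^0+N^n(g^+)+N^n(g^-)$, so that measuring $g^+$ or $g^-$ plays $g$. The main result of this section follows.

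\begin{theorem}\label{thm:emulate}
Fix an index rule. For every rational $\epsilon>0$ there is a number $S_\epsilon$, computable from $\epsilon$ and independent of $\delta$, such that each of the following holds with probability at least $1-\epsilon$ whenever $S\ge S_\epsilon$.

(a) In the plain model, under any one of the three policies, $x_A$ and $x_B$ are never measured, and the groups measured form an infinite run from $u^0$. Moreover, $|u^n|\ge0.4(S+n)$ for all $n$, and
\[
\rho_n=\frac12-\frac{\eta}{2n}\max_k\langle a_k,u^n\rangle+o(1).
\]

(b) In the masked model under KGDP-$f$, up to and including the first measurement of $\dagger^\pm$ (or forever, if there is none), only group alternatives are measured, and they form a run from $u^0$. Until that measurement is taken, $OC(n)=1$.
\end{theorem}

\begin{proof}[Sketch of proof]
(The full proof is in the Appendix.) With high probability, all noise sums are at most $(S+n)^{3/5}$ forever. Lemma~\ref{lem:choice} keeps the counts of $g^+$ and $g^-$ equal to the same accuracy. Hence $2\ell_i^n$ is close to $S+n-\eta\langle a_k,u^n\rangle$. By \eqref{eq:index}, a nearly leading rival belongs to a group with a nearly minimal index.
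\end{proof}

\section{An Index Rule That Computes}\label{sec:machine}

This section is deterministic. We encode one step of a machine as a piecewise linear map. We then arrange the groups in a ring that iterates the map, and let the group $\dagger$ detect halting.

\subsection{The Machine}

A two-counter machine has a finite set $\mathcal Q$ of states and two nonnegative integer counters $\alpha_1,\alpha_2$. At each step it reads its state $z$ and the pattern $t\in\{0,1\}^2$, where $t_l=1$ means $\alpha_l=0$. It then moves to a new state and adds $\iota_l(z,t)\in\{-1,0,1\}$ to $\alpha_l$, never making it negative. The halting state is absorbing and differs from the initial state. By Minsky's theorem \cite[Chapter 14]{Minsky}, there is a machine $\mathcal M$ for which it is undecidable whether it halts on input $j$, that is, when started with counters $(j,0)$. We fix such a machine.

Let $\kappa=|\mathcal Q|+4\ge6$. The \emph{code} of a configuration is the vector
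\[
\big(1,\ \text{indicator vector of the state},\ 2^{-\alpha_1},\ 2^{-\alpha_2},\ 0\big)\in\mathbb R^\kappa,
\]
with the halting state in position $2$. Write a general vector as $y=(y_1,(y_z)_{z\in\mathcal Q},v_1,v_2,y_\kappa)$, and put
\begin{gather*}
\cl_1(\xi)=\min\{y_1^+,(8\xi-5y_1^+)^+\},\qquad \cl_0(\xi)=y_1^+-\cl_1(\xi),\\
\pi_{z,t}=\min\{\cl_1(y_z),\cl_{t_1}(v_1),\cl_{t_2}(v_2)\}.
\end{gather*}
Define $\Psi:\mathbb R^\kappa\to\mathbb R_+^\kappa$ as follows. Its first entry is $y_1^+$ and its last entry is $0$. Its entry for the state $z'$ is the sum of $\pi_{z,t}$ over the pairs $(z,t)$ that lead to $z'$. Its entry for counter $l$ is
\[
\sum_{z,t}\min\{2\pi_{z,t},\,2^{-\iota_l(z,t)}v_l^+\}.
\]
The map $\Psi$ is piecewise linear and ignores $y_\kappa$. It tolerates errors that decay geometrically.

\begin{lemma}\label{lem:map}
Let $y^0$ be the code of the initial configuration on input $j$. Suppose that $\|y^k-\Psi(y^{k-1})\|_\infty\le2^{-j}4^{-k}/100$ for $1\le k\le m$. Then $\|y^m\|_\infty\le2$. Moreover, $\Psi_2(y^m)\ge0.99$ if $\mathcal M$ halts within $m+1$ steps, and $\Psi_2(y^m)=0$ otherwise.
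\end{lemma}

\subsection{The Ring}

Let $\G=\mathbb Z_{3\kappa}\cup\{\dagger\}$ and $\Gamma=2^{\kappa+1}$. We call $\mathbb Z_{3\kappa}$ the \emph{ring}, and write $w$ for the sum of its coordinates. Put $Y_g(u)=u_g-2u_{g-1}$. For a ring group $g\equiv c\pmod\kappa$ with $1\le c\le\kappa$, let
\[
G_g(u)=\Gamma\,\Psi_c\big(Y_{g-c-\kappa+1}(u),\dots,Y_{g-c}(u)\big),\qquad F_g(u)=2u_{g-1}+G_g(u).
\]
Then $G_g\ge0$, and $G_g$ depends only on $u_{g-2\kappa},\dots,u_{g-2}$. The indices are
\begin{align*}
I_g&=\max\{0,\ F_{g-1}-u_{g-1},\ u_g-F_g,\ u_{g+1}-u_{g-1}\},\qquad g\in\mathbb Z_{3\kappa},\\
I_\dagger&=w-16\Gamma\,Y_2^+-4u_\dagger .
\end{align*}
Informally, group $g$ waits until its predecessor has reached its target, and is then played until it reaches its own target $F_g$.

The rule does not depend on the input, which enters only through the starting state. For a rational scale $V>0$, and with subscripts read modulo $3\kappa$, let $u^0_\dagger=0$ and
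\[
u_i^0=2^{i+\kappa}V\quad(-3\kappa<i\le-\kappa),\qquad u^0_{c-\kappa}=2u^0_{c-\kappa-1}+Vy_c^0\quad(1\le c\le\kappa).
\]

Fix $\Lambda\ge3$ such that $F_g(u)\le(\Lambda-1)u_{g-1}$ whenever the coordinates on which $G_g$ depends lie in $[0,u_{g-1}]$. Call a play of a ring group \emph{admissible} if its index exceeds the smallest ring index by at most $(2w)^{2/3}$. Call a state \emph{ready for $g$} if, with $v=u_{g-1}$ and $\tau=((4\Lambda+8)v)^{2/3}$,
\begin{itemize}
\item[(R1)] $\frac32u_{h-1}\le u_h\le\Lambda u_{h-1}$ for every ring group $h\ne g$;
\item[(R2)] $|u_{g-1}-F_{g-1}(u)|\le3\tau$.
\end{itemize}
The state $u^0$ is ready for $1$, because its ratios in (R1) lie in $[2,3]$ and $u_0^0=F_0(u^0)$. The next lemma shows that readiness passes around the ring.

\begin{lemma}\label{lem:ring}
There is a constant $v_0$ with the following property. In any infinite sequence of admissible plays from a state that is ready for $g$ with $v\ge v_0$, the group $g+1$ is eventually played. Until then:
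\begin{itemize}
\item[(a)] only $g-1$ and $g$ are played, and a group $h$ is played only when $u_h\le F_h+\tau$;
\item[(b)] (R2) holds, $u_{g-1}\le2v$, $(2w)^{2/3}\le\tau$, and the smallest ring index is at most $3\tau$.
\end{itemize}
Just before that play, the state is ready for $g+1$, with $u_g\ge1.9v$ and $|u_g-F_g|\le4\tau$.
\end{lemma}

The two lemmas together describe every run.

\begin{theorem}\label{thm:machine}
There is a constant $C_1$ such that, if $V\ge C_18^j$, every infinite run from $u^0$ has the following properties.

(a) If $\mathcal M$ does not halt on $j$, then $\dagger$ is never played. The ratio $u_0/|u|$ is infinitely often at least $1/3$, and infinitely often at most $1/100$.

(b) If $\mathcal M$ halts on $j$ at step $T$, then $\dagger$ is not among the first $2^T$ plays, and from some time on it is the only group played.
\end{theorem}

\begin{proof}[Sketch of proof]
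(The full proof is in the Appendix.) Each block of $\kappa$ consecutive groups applies $\Psi$ to the previous block and multiplies the scale by $\Gamma$. The error at scale $V\Gamma^m$ is of order $(V\Gamma^m)^{2/3}$, so Lemma~\ref{lem:map} applies. The quantity $Y_2^+$ is negligible compared with $w$ until the machine halts, and then becomes comparable to it.
\end{proof}

\section{Convergence of KGDP Is Undecidable}\label{sec:main}

We now apply Theorem~\ref{thm:emulate} to the rule of Section~\ref{sec:machine}. All function values below are rational numbers or square roots of rational numbers, so the models have finite descriptions.

We start with the rate of learning. In the plain model every policy identifies the truth, by Lemma~\ref{lem:standard}(a), so only the speed is in question.

\begin{theorem}\label{thm:rate}
There are a fixed set of alternatives, a fixed set of candidates with a designated truth, rational numbers $0<\gamma_0<\gamma_1$, and an algorithm with the following property. Given $j$ and a rational $\epsilon\in(0,1)$, the algorithm outputs a rational prior such that, under each of KGDP-$f$, KGDP-$H$ and Max-Var, the following holds with probability at least $1-\epsilon$.

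(a) If $\mathcal M$ does not halt on $j$, then
\[
\liminf_n\rho_n\le\gamma_0<\gamma_1\le\limsup_n\rho_n .
\]
The fraction of the budget spent on $\{0^+,0^-\}$ has lower limit at most $0.01$ and upper limit at least $0.13$. The alternatives $\dagger^\pm$ are never measured.

(b) If $\mathcal M$ halts on $j$, then $\liminf_n\rho_n\ge\gamma_1$, and $\{\dagger^+,\dagger^-\}$ is measured infinitely often.
\end{theorem}

Thus, even for one fixed belief model, no algorithm can compute from the prior a median of $\liminf\rho_n$ to within $(\gamma_1-\gamma_0)/3$. Nor can an algorithm predict which alternatives are measured infinitely often.

For KGDP-$f$, masking turns this into a statement about whether the policy succeeds at all.

\begin{theorem}\label{thm:opt}
There are integers $M$ and $L$ and an algorithm with the following property. Given $j$ and a rational $\epsilon\in(0,1)$, the algorithm outputs a belief model with $M$ alternatives, $L$ distinct candidates, the uniform prior and a designated truth. Under KGDP-$f$, the following holds with probability at least $1-\epsilon$.

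(a) If $\mathcal M$ does not halt on $j$, then $OC(n)=1$ for all $n$, and $p_*^n\to1/3$.

(b) If $\mathcal M$ halts on $j$ at step $T$, then $OC(n)=1$ for all $n\le2^T$. However, $OC(n)=0$ for all large $n$, and $p_*^n\to1$.
\end{theorem}

\begin{proof}[Sketch of proof]
(The full proof is in the Appendix.) Without a measurement of $\dagger^\pm$, the truth stays masked. One such measurement very likely discredits $\theta''$ for good. After that, the scores of $x_A$ and $x_B$ can both vanish only if $\theta'$ and $\theta''$ are both eliminated.
\end{proof}

With $\epsilon=0.01$ we obtain the claim in the abstract, both for finding the best alternative and for finding the parameter. The halting time is not bounded by any computable function of $j$. Hence no computable function of the model bounds the budget that KGDP-$f$ needs in case (b).

These models are statistically easy. Every wrong candidate differs from the truth by at least $1/2$ at some alternative, and $M$ and $L$ are fixed. Pure exploration therefore succeeds, with probability $1-\epsilon$, within a budget that does not depend on $j$.

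\section{Conclusion}\label{sec:conclusion}

A finite set of candidates makes each knowledge gradient decision easy to compute, but the long-run outcome of those decisions can be impossible to predict. KGDP-$f$ can fail even when the truth is a candidate, and no algorithm separates the models in which it very likely fails from those in which it very likely succeeds. KGDP-$H$ always succeeds. For it, as for KGDP-$f$ and Max-Var, there can be no general theorem giving limiting sampling ratios or a computable rate, of the kind known for independent normal beliefs.

These are worst-case results. The models in Section~\ref{sec:main} are large and finely tuned, and the gap $\gamma_1-\gamma_0$ is small. Outright failure requires candidates that agree exactly with the truth at some alternatives, by Lemma~\ref{lem:standard}(a). It can be prevented by forcing every alternative to be measured infinitely often.

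We leave three questions open. Our theorems separate probabilities near one from probabilities near zero, and we have not shown that success with probability exactly one is undecidable. We do not know the smallest number of candidates for which the sampling frequencies can fail to converge. Finally, we have not treated the resampling algorithm of \cite{HP}, in which the policy sees only part of a large pool of candidates.

\appendix
\section*{Appendix (Proofs)}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma~\ref{lem:standard}}

The martingale property in (a) follows from $\mathbb E\exp(dW/2-d^2/4)=e^{-d^2/8}$. A nonnegative martingale is almost surely bounded, which gives the second claim.

For (b), each $r_i^n$ is a nonnegative martingale, so it has a finite limit. Hence $p^n\to p^\infty$ with $p_*^\infty>0$. Suppose for a moment that the truth is drawn from the prior. The largest score is then the conditional expected increment of a bounded quantity, namely $\max_x\bar f^n(x)$ or minus the entropy. Scores are nonnegative, so the largest scores have a finite sum almost surely. This remains true given that the truth is $\theta^*$, an event of positive probability. The scores are continuous in $p$, so they vanish at $p^\infty$. \hfill$\Box$

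\subsection*{Proof of Proposition~\ref{prop:example}}

The stakes of the four candidates are $1,-2,-2,1$. While only $x_C$ has been measured, the posterior is proportional to $(1,1,1,r)$ for some $r>0$. Let $\varphi_3(y)=\varphi(y-3)$. After a translation or reflection of $y$, the sum under the integral in \eqref{eq:two} is $p_*(r\varphi-3\varphi_3)$ at $x_C$. At both $x_A$ and $x_B$ it is $p_*$ times
\[
(r-1)\varphi-2\varphi_3=\tfrac13(r-3)\varphi+\tfrac23(r\varphi-3\varphi_3).
\]
The last term in \eqref{eq:two} is $p_*(r-3)^+$. Subadditivity of the positive part gives $\nu^f(x_A)=\nu^f(x_B)\le\frac23\nu^f(x_C)$. Also $\nu^f(x_C)>0$, because $r\varphi-3\varphi_3$ takes both signs. So $x_C$ is measured again.

By induction only $x_C$ is ever measured, and so $r\to0$ almost surely. Then $p_*^n\to1/3$ and $\bar f^n\to(6,5,1)$. The recommendation is eventually $x_A$, whose opportunity cost is $1$. \hfill$\Box$

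\subsection*{Proof of Lemma~\ref{lem:choice}}

We drop the time index. Sums over $i$ run over rivals.

\medskip\noindent\emph{KGDP-$f$.} Take $\ell_0>\log J$, so that $\sum_ie^{-\ell_i}<1$. By \eqref{eq:two}, $\nu^f(x)$ is a positive multiple, independent of $x$, of
\[
A(x)=\int\Big(\sum_ie^{-\ell_i}\varphi(y-d_i(x))-\psi_x(y)\Big)^+dy .
\]
In the plain model, $\psi_x=\varphi$. In the masked model, $\theta'$ and $\theta''$ still have the same probability as the truth, and at each $x$ at least one of them agrees with the truth. Hence $\psi_x(y)=\varphi(y)+2\varphi(y-d)$, where $d$ is the deviation of the other one at $x$. At a group alternative, $d\le0$. So in both models $\psi_x\ge\varphi$ everywhere, and $\psi_x(y)\le3\varphi(y)$ when $x$ is a group alternative and $y\ge0$.

Let $\bar\Phi$ be the normal tail function, and let $\xi=(\ell+3)/D$. For $y\ge\xi$ we have $e^{-\ell}\varphi(y-D)\ge e^{9/4}\varphi(y)\ge4\varphi(y)$. Thus $A\ge\bar\Phi(\xi)$ at the own alternative of a rival with $\ell_i=\ell$.

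For any $x$, the integrand of $A(x)$ is at most $\sum_i(e^{-\ell_i}\varphi(y-d_i)-\varphi(y)/J)^+$. Since $d_i^2/2\le1$, the $i$th term is positive only if $d_i(y-d_i)>\ell_i-\log J-1$. Therefore
\[
A(x)\le\sum_ie^{-\ell_i}\,\bar\Phi\Big(\frac{\ell_i-\log J-1}{|d_i(x)|}\Big).
\]
Suppose that $x$ is not the own alternative of any rival with $\ell_i\le\ell+\log J+4$. For each $i$, either $d_i(x)=D$ and $\ell_i>\ell+\log J+4$, or $|d_i(x)|\le1$. In the first case the argument of $\bar\Phi$ exceeds $\xi$. In the second it does so once $\ell_0$ is large, because $D>1$. Hence $A(x)<\bar\Phi(\xi)$, and $x$ is not chosen.

\medskip\noindent\emph{KGDP-$H$ and Max-Var.} Let $R=1-p_*\le Je^{-\ell}$ and $\mu(x)=\sum_iq_id_i(x)^2$. Let $\bar P$ be the predictive law of a measurement at $x$, shifted by $-f_*(x)$. Then
\[
\nu^H(x)=\tfrac12R\mu(x)-\mathrm{KL}\big(\bar P\,\|\,\mathcal N(0,1)\big).
\]
The divergence is at most the $\chi^2$ divergence, which equals $\sum_{i,i'}p_ip_{i'}(e^{d_id_{i'}}-1)\le5R^2$. Also $\nu^V(x)=R\mu(x)-R^2(\sum_iq_id_i)^2$. So under either policy, the chosen alternative satisfies $\mu(x)\ge\max\mu-10R$.

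Take $\ell_0$ so large that $10R\le\eta/800$. We have $\mu(x_\circ)=1$ and $\mu(x_A)=\mu(x_B)=1/4$, so $x_A$ and $x_B$ are not chosen. Let $Q(x)$ be the $q$-mass of the rivals whose own alternative is $x$. By \eqref{eq:rivals},
\[
\mu(g^s)=1+\tfrac12Q(g^s)-\tfrac12Q(g^{-s})-\eta\,\vartheta,\qquad\text{where }\ \frac{1-Q(g^s)}{400}\le\vartheta\le2 .
\]
If $g^s$ is chosen, then $\mu(g^s)\ge1-\eta/800$, which forces $Q(g^s)\ge\eta/800$. Some rival with own alternative $g^s$ then has $q_i\ge\eta/(800J)$. Since $q_i\le e^{\ell-\ell_i}$, it satisfies $\ell_i\le\ell+\log(800J/\eta)$.

If $x_\circ$ is chosen, then $\mu(g^s)\le1+\eta/800$ for all $g$ and $s$. This gives $|Q(g^+)-Q(g^-)|\le5\eta$. Summing over groups, $|q^+-q^-|\le5\eta|\G|=1/10$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:emulate}}

Let $e_n=(S+n)^{3/5}$. Implied constants depend only on the index rule.

\medskip\noindent\emph{The good event.} Let $\chi_m$ indicate that $x^m=x_\circ$ and that $|q^+-q^-|\le1/10$ at time $m+1$. Measuring $x_\circ$ adds $2W^{m+1}$ to $\log(q^+/q^-)$. So $\chi_m=1$ confines $W^{m+1}$ to an interval of length $\log(11/9)<0.21$ that is determined by the past. This has conditional probability less than $1/10$.

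Let $E$ be the event that, for all $n$ and $x$,
\[
|Z^n(x)|\le e_n\qquad\text{and}\qquad\sum_{m<n}\chi_m\le n/10+e_n .
\]
By the Azuma--Hoeffding bound for martingales with sub-Gaussian increments,
\[
\mathbb P(E^c)\le(2M+1)\sum_{n\ge1}\exp\big(-\tfrac12(S+n)^{1/5}\big).
\]
This is at most $\epsilon$ once $S$ exceeds a threshold computable from $\epsilon$. We work on $E$. In the masked model we consider only times at which $\dagger^\pm$ has not yet been measured.

Since $1/4\le|d_i|\le2$, we have $\ell_i^n\ge0.49S-1+n/32-2Me_n\ge\ell_0$ for all $n$, if $S$ is large. By induction, Lemma~\ref{lem:choice} applies at every step, and $x_A,x_B$ are not measured.

\medskip\noindent\emph{Balance within groups.} Put $b_g^n=N^n(g^+)-N^n(g^-)$. For $i=(k,s)$ with $k\in\K_g$, the values \eqref{eq:rivals} give
\[
\sum_xd_i(x)^2N^n(x)=n-\eta\langle a_k,u^n-u^0\rangle+s\big(\tfrac12+\eta a_{kg}\big)b_g^n .
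\]
Hence
\[
2\ell_i^n=S+n-\eta\langle a_k,u^n\rangle+s\big(\tfrac12+\eta a_{kg}\big)b_g^n+O(e_n).
\]
If $g^s$ is measured at time $n$, then $\ell^n_{(k,s)}\le\ell^n_{(k,-s)}+C_0$ for some $k\in\K_g$. So $s\,b_g^n\le O(e_n)$. The measurement increases $s\,b_g$ by one, and $e_n$ is increasing. It follows that $|b_g^n|=O(e_n)$ at all times, and so
\begin{equation}\label{eq:ell}
2\ell_{(k,s)}^n=S+n-\eta\langle a_k,u^n\rangle+O(e_n).
\end{equation}
By Lemma~\ref{lem:choice}, \eqref{eq:ell} and \eqref{eq:index}, every group $g$ measured at a time $n$ satisfies
\begin{equation}\label{eq:near}
I_g(u^n)\le\min_hI_h(u^n)+O(e_n).
\end{equation}

\medskip\noindent\emph{Neutral measurements.} Let $n'=|u^n|-S$ be the number of group measurements among the first $n$. A neutral measurement at a time $m<n-1$ is either followed by a group measurement or has $\chi_m=1$. Thus $n-n'\le1+n'+n/10+e_n$, which gives $n'\ge0.45n-e_n$. For large $S$ we obtain $|u^n|\ge0.4(S+n)$. The error in \eqref{eq:near} is then at most $|u^n|^{2/3}$, again for large $S$, because $3/5<2/3$. So the measured groups form a run.

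In the plain model, $-\log(1-p_*^n)=\min_i\ell_i^n+O(1)$, and \eqref{eq:ell} gives the formula for $\rho_n$. In the masked model,
\[
\bar f^n(x_B)-\bar f^n(x_A)=p_*^n\Big(\sum_ie^{-\ell_i^n}-3\Big)<0,
\]
so $x_A$ is recommended and $OC(n)=1$. \hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:map}}

Let $\alpha_1,\alpha_2$ be the true counters at step $k$, so that $\alpha_l\le j+k$. We show by induction on $k\le m$ that $y^k$ has the following properties:
\begin{itemize}
\item $|y_1-1|\le\frac1{100}\sum_{1\le k'\le k}4^{-k'}$;
\item each state entry is within $1/100$ of its value in the true code;
\item $|2^{\alpha_l}v_l-1|\le\frac1{100}\sum_{1\le k'\le k}2^{-k'}$ for $l=1,2$.
\end{itemize}
They hold for $k=0$. Suppose that they hold for $k$. The function $\cl_1(\xi)$ equals $0$ for $\xi\le5y_1/8$, and equals $y_1$ for $\xi\ge3y_1/4$. The entry of the true state and the entry of a zero counter are at least $0.99$. The other state and counter entries are at most $0.505$. So $\pi_{z,t}=y_1$ for the true pair $(z,t)$, and every other $\pi$ is zero.

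Consequently, the state entries of $\Psi(y^k)$ are exactly $y_1$ times the indicator of the next state. Its counter entries are exactly $2^{-\iota_l(z,t)}v_l$, since this number lies in $(0,1.01]$ and $1.01<2y_1$. In particular, $\Psi$ preserves $y_1$ and $2^{\alpha_l}v_l$.

The next error changes each entry by at most $4^{-(k+1)}/100$. It changes $2^{\alpha_l}v_l$ by at most $2^{-(k+1)}/100$. This proves the three properties for $k+1$, using $1/300+1/400<1/100$ for the second. The conclusions follow from the case $k=m$. \hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:ring}}

Choose $v_0$ so that $v\ge v_0$ implies $1\le\tau\le v\Lambda^{-3\kappa}/100$. By (R1), initially $w\le3v$, and every ring coordinate lies between $v\Lambda^{-3\kappa}$ and $v$.

We show by induction that, until $g+1$ is played, only $g-1$ and $g$ are played, (R2) holds, and $u_g\le F_g+\tau+1$. This is true initially. While it holds, $F_{g-1}$ and $G_g$ are constant, and $F_g$ is nondecreasing. Also $u_{g-1}\le v+6\tau\le2v$ and $u_g\le2\Lambda v$. So $w\le(2\Lambda+4)v$, and the tolerance $(2w)^{2/3}$ is at most $\tau$.

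There are two cases. If $u_g\le F_g$, then $I_g=(F_{g-1}-u_{g-1})^+\le3\tau$, since $u_{g+1}\le u_{g-1}$. If $u_g>F_g$, then $u_g$ is the largest ring coordinate and $F_{g+1}\ge2u_g$, so $I_{g+1}=0$. Thus the smallest ring index is at most $3\tau$. It is zero whenever $u_{g-1}\ge F_{g-1}$ or $u_g>F_g$.

Since $I_h\ge u_h-F_h$, a group $h\in\{g-1,g\}$ can therefore be played only if $u_h\le F_h+\tau$. Such a play preserves both (R2) and the bound on $u_g$. For a ring group $h\notin\{g-1,g,g+1\}$, (R1) gives
\[
I_h\ge u_{h+1}-u_{h-1}\ge v\Lambda^{-3\kappa}>4\tau,
\]
so $h$ cannot be played. This completes the induction and proves (a) and (b).

The coordinates $u_{g-1}$ and $u_g$ are bounded, so $g+1$ is eventually played. At that moment $F_g-u_g\le I_{g+1}\le4\tau$, and hence $|u_g-F_g|\le4\tau$. It follows that
\[
1.9u_{g-1}\le u_g\le\Lambda u_{g-1},\qquad u_{g-1}\le(\Lambda-1)u_{g-2}+3\tau\le\Lambda u_{g-2}.
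\]
The remaining inequalities in (R1) for $g+1$ are inherited. The new value of $\tau$ is at least $1.9^{2/3}\tau\ge\frac43\tau$, which gives (R2) for $g+1$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:machine}}

Constants in this proof depend only on $\mathcal M$.

\medskip\noindent\emph{Admissible sequences.} Consider an infinite sequence of admissible ring plays from $u^0$. Every finite admissible sequence extends to one, so the bounds below also apply to finite sequences. By Lemma~\ref{lem:ring}, the sequence splits into stages $i=1,2,\dots$. Stage $i$ starts in a state that is ready for $i$, and ends just before the next play of $i+1$. The values of $v$ and $\tau$ increase from stage to stage.

For $i\ge0$, let $X_i$ be the value of $u_i$ at the end of stage $i+1$. This coordinate does not change again until stage $i+3\kappa$. For $m\ge1$, $1\le c\le\kappa$ and $i=(m-1)\kappa+c$, put
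\[
y_c^m=\frac{X_i-2X_{i-1}}{V\Gamma^m}.
\]
By homogeneity, and because $\Psi$ ignores its last argument, throughout stages $i$ and $i+1$ we have
\begin{equation}\label{eq:G}
G_i(u)=V\Gamma^m\,\Psi_c(y^{m-1}).
\end{equation}
At the end of stage $i+1$, conditions (R1) and (R2) give $X_{i-1}\le X_i\le\Lambda X_{i-1}$ and
\[
|y_c^m-\Psi_c(y^{m-1})|\le\frac{C\,X_i^{2/3}}{V\Gamma^m}.
\]

We claim that, for every $m$, the hypothesis of Lemma~\ref{lem:map} holds and $X_{m\kappa}\le2V\Gamma^{m+1}$. For $m=0$, we have $X_0\le2u_0^0\le2V\Gamma$. Assume the claim for $m-1$. Then $X_i\le2\Lambda^\kappa V\Gamma^m$ for all $i\le m\kappa$, so
\[
\|y^m-\Psi(y^{m-1})\|_\infty\le C'V^{-1/3}\Gamma^{-m/3}\le2^{-j}4^{-m}/100 .
\]
Here we used $\Gamma\ge2^7$ and $V\ge C_18^j$ with $C_1$ large. Lemma~\ref{lem:map} gives $\|y^m\|_\infty\le2$. Therefore
\[
X_{m\kappa}\le2^\kappa X_{(m-1)\kappa}+2^{\kappa+1}V\Gamma^m\le2V\Gamma^{m+1},
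\]
which proves the claim.

\medskip\noindent\emph{Before halting.} Let $T\le\infty$ be the halting time. Before the first play of $\dagger$, we have $|u|=w$, so the plays of a run are admissible. During the first $(T-1)\kappa+1$ stages, Lemma~\ref{lem:map} and \eqref{eq:G} show that $G_2=0$ whenever group $2$ is played. Initially $Y_2=0$, and only plays of group $2$ increase $Y_2$. By Lemma~\ref{lem:ring}(a), $Y_2\le\tau+1$ throughout these stages. Thus, for $C_1$ large,
\[
I_\dagger\ge v-16\Gamma(\tau+1)>4\tau .
\]
Some ring index is at most $3\tau$, and the tolerance is at most $\tau$. So $\dagger$ is not played during these stages.

If $T=\infty$, then $\dagger$ is never played. By (R1), $u_0\ge w/3$ at every state ready for $1$, and $u_0\le(2/3)^{3\kappa-1}w\le w/100$ at every state ready for $0$. This proves (a).

If $T<\infty$, these stages multiply the largest coordinate, which starts above $V$, by at least $1.9^{(T-1)\kappa+1}$. They therefore contain at least $2^T$ plays.

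\medskip\noindent\emph{After halting.} Let $T<\infty$. At a state with $I_\dagger<-|u|^{2/3}$, only $\dagger$ can be played, because the ring indices are nonnegative. Playing it lowers $I_\dagger$ by $4$ and raises $|u|^{2/3}$ by less than $1$, so the inequality persists. It remains to show that the run reaches such a state.

Suppose it does not. Then always $4u_\dagger\le w+|u|^{2/3}\le2w+u_\dagger$, so $u_\dagger\le w$. The ring plays therefore form an infinite admissible sequence. Choose $m\ge T$ with $m\equiv1\pmod3$, and consider the end of stage $(m-1)\kappa+2$. By Lemmas~\ref{lem:map} and~\ref{lem:ring} and by \eqref{eq:G},
\[
Y_2\ge0.99V\Gamma^m-4\tau\ge0.9V\Gamma^m,\qquad w\le3u_2\le3X_{m\kappa}\le6V\Gamma^{m+1}.
\]
Hence $16\Gamma Y_2\ge2w$, and $I_\dagger\le-w<-|u|^{2/3}$. This is a contradiction. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:rate}}

Use the plain model for the rule of Section~\ref{sec:machine}, with an integer $V\ge\max\{C_18^j,S_\epsilon\}$. Then $S\ge V$, and only the prior depends on $j$ and $\epsilon$. Put
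\[
\gamma_0=\frac12-\frac\eta{30},\qquad\gamma_1=\frac12-\frac\eta{100}.
\]
We work on the event of Theorem~\ref{thm:emulate}(a), where $0.4(S+n)\le|u^n|\le S+n$.

At times when $u_0^n\ge|u^n|/3$, \eqref{eq:slow} gives $\max_k\langle a_k,u^n\rangle\ge n/15$. So $\rho_n\le\gamma_0+o(1)$, and the fraction of the budget spent on $0^\pm$ is at least $0.4/3-o(1)$.

At times when $u_0^n\le|u^n|/100$, \eqref{eq:slow} gives $\max_k\langle a_k,u^n\rangle\le(S+n)/50$. So $\rho_n\ge\gamma_1-o(1)$, and that fraction is at most $0.01+o(1)$.

If $\mathcal M$ does not halt, both kinds of times occur infinitely often, by Theorem~\ref{thm:machine}(a). If it halts, all large times are of the second kind, by Theorem~\ref{thm:machine}(b). The claims about $\dagger^\pm$ come from the same theorem. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:opt}}

Use the masked model for the same rule. Take an integer $V\ge\max\{C_18^j,S_{\epsilon/2}\}$ and an integer $\delta>0$ with $e^{-\delta^2/8}\le\epsilon/4$. Write $r'$ and $r''$ for the odds of $\theta'$ and $\theta''$.

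By Ville's inequality, with probability at least $1-\epsilon/2$ the martingale of Lemma~\ref{lem:standard}(a) for $\theta''$ never exceeds $2/\epsilon$. We work on the intersection of this event, the event of Theorem~\ref{thm:emulate}(b), and the almost sure events of Lemma~\ref{lem:standard}. The intersection has probability at least $1-\epsilon$. On it, the odds of every rival tend to zero.

Suppose that $\mathcal M$ does not halt. By Theorems~\ref{thm:emulate}(b) and~\ref{thm:machine}(a), none of $x_A,x_B,\dagger^\pm$ is ever measured, and $OC(n)=1$ for all $n$. Since $r'=r''=1$ forever, $p_*^n\to1/3$.

Suppose that $\mathcal M$ halts at step $T$. By Theorems~\ref{thm:emulate}(b) and~\ref{thm:machine}(b), $\dagger^\pm$ is measured, but not among the first $2^T$ measurements. So $OC(n)=1$ for $n\le2^T$. From that measurement on,
\[
\sqrt{r''}\le(2/\epsilon)\,e^{-\delta^2/8}\le\tfrac12 .
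\]
Now let $r'$ and $r''\le1/4$ denote the odds at $p^\infty$, where all scores vanish. Up to the factor $p_*^\infty$, the sums under the integral in \eqref{eq:two} are
\begin{align*}
(1-2r'')\varphi(y-6)-2r'\varphi(y-3)&\qquad\text{at }x_B,\\
(1-2r')\varphi(y-5)-2r''\varphi(y-8)&\qquad\text{at }x_A .
\end{align*}
Neither may take both signs. The first forces $r'=0$, and the second then forces $r''=0$. Hence $p_*^n\to1$, and $x_B$ is recommended for all large $n$. \hfill$\Box$

\end{document}
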